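# The Worst-Case Spectral Gap of Block-Coordinate Gibbs Sampling for Linearly Constrained Separable Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Gibbs sampler for a density proportional to $e^{-f-P}$ on the solution set of $m$ independent linear equations in $n$ variables. Here $f$ is smooth and convex, and $P$ is convex, block-separable, and possibly nonsmooth or extended-valued. Each iteration draws a block of coordinates from a fixed distribution and resamples it. Let $p$ be the minimum, over the circuits of the constraints, of the probability that the block contains the circuit. If $f$ is affine, we prove that the spectral gap is at least $p$, and that $p$ is the exact worst case over $P$, for every constraint matrix and every block distribution. This extends the Efron–Stein inequality, with constant 1, to independent log-concave variables conditioned on linear equations, and it covers the uniform distribution on every polytope. If $f$ is $\mu$-strongly convex and $L$-smooth along the blocks, the gap is at least $p\mu/L$. If in addition $P\equiv0$, volume sampling of blocks of $\ell>m$ coordinates gives a gap of at least $(\mu/L)(\ell-m)/(n-m)$. These results follow from a comparison theorem for $C^2$ strongly convex potentials with bounded Hessian. It bounds the gap from below by the worst rate of randomized block minimization on quadratics whose Hessians lie in the convex hull of those of the potential.

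## 1 Introduction

This paper concerns probability measures of the form

$$\pi_F(dx)=\frac1Z\,e^{-F(x)}\,dx\quad\text{on}\quad X=\{x\in\mathbb R^n\mid Ax=b\},\qquad F=f+P. \tag{1}$$

The matrix $A\in\mathbb R^{m\times n}$ has rank $m<n$, $dx$ is Lebesgue measure on $X$, and $f$ is convex and differentiable on $X$. The variables are split into $N$ groups $x_j\in\mathbb R^{n_j}$, and

$$P(x)=\sum_{j=1}^N P_j(x_j), \tag{2}$$

where each $P_j:\mathbb R^{n_j}\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. We call $P$ *block-separable*, and *separable* if every $n_j=1$. We assume throughout that $0<Z<\infty$.

With $f\equiv0$, (1) is the law of independent log-concave vectors conditioned on $m$ linear equations. By introducing slack variables, the uniform distribution on any polytope can be written in this way. Other instances are spin systems with conserved quantities and the posterior distributions of the linearly constrained Lasso and group Lasso. The Gibbs sampler explores (1) by repeatedly resampling a block of coordinates given the others. The question is how the choice of blocks determines its rate of convergence.

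For the minimization of $F$ over $X$, this question was studied by Tseng and Yun [22]. Their Gauss–Southwell-$q$ rule asks for a block that achieves a fixed fraction of the descent predicted by a quadratic model. Using conformal realizations [20], they showed for separable $P$ that some block of at most $m+1$ coordinates achieves the fraction $1/(n-m)$, whatever $A$ and $P$ are. They also noted that a cyclic rule would have to visit $\binom n{m+1}$ blocks. Necoara and Patrascu [18] used the same tool to analyze randomly chosen blocks.

Less is known for sampling. For Gaussian targets, the link between Gibbs sampling and coordinate relaxation is classical [1, 19]. For $m=0$, Ascolani, Lavenant and Zanella [2] proved that updating a uniformly chosen group contracts relative entropy by the factor $1-1/(\kappa N)$, where $\kappa$ is a coordinate-wise condition number. Their result does not cover (1) with nonsmooth $P$, since eliminating $m$ variables destroys the separability of $P$. For uniform distributions, polynomial mixing bounds for coordinate hit-and-run are known [13, 16, 17], in terms of how well the body is rounded; see also [9]. For pair updates under a conservation law, Caputo [5] obtained gap estimates in exchangeable models, including the flat measure on the simplex.

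We show that the conformal realization argument controls sampling as well, with no loss in the constant. There are three main results.

First, suppose that $F$ is $C^2$ and strongly convex, with bounded Hessian. If the Gauss–Southwell-$q$ condition holds in expectation, with constant $\upsilon$, for every quadratic whose Hessian is an average of Hessians of $F$, then the spectral gap is at least $\upsilon$; see Theorem 4.1. The blocks may overlap and may have any probabilities. Thus a Gaussian is the slowest target in every class defined by a compact convex set of positive definite Hessians.

Second, we find the worst-case gap for (1) when $f$ is affine. For separable $P$, a *circuit* is the index set of a minimal linearly dependent set of columns of $A$. Section 5 gives the definition for groups. Let $J$ denote the random block, and set

$$p=\min_{C\text{ a circuit}}\Pr[C\subseteq J]. \tag{3}$$

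The infimum of the gap over all $P$ is exactly $p$. If instead $f$ is $\mu$-strongly convex and $L$-smooth along the blocks, the gap is at least $p\mu/L$; see Theorems 5.1 and 5.2. No rounding of the feasible set, conditioning of $A$, or regularity of $P$ enters. In particular, for affine $f$ and every $\varphi\in L^2(\pi_F)$,

$$\operatorname{Var}\varphi\le\sum_{C\text{ a circuit}}\mathbb E\operatorname{Var}(\varphi\mid x_j,\ j\notin C). \tag{4}$$

When $m=0$ the circuits are the singletons, and (4) is the Efron–Stein inequality [8].

Third, we compare the smooth and nonsmooth cases. For separable $P$, generic $A$ and blocks of $m+1$ coordinates, the best gap that one block distribution can guarantee for all $P$ is $\binom n{m+1}^{-1}$. When $P\equiv0$ and $f$ is strongly convex and smooth, volume sampling guarantees $(\mu/L)/(n-m)$; see Theorem 6.1. Apart from $\mu/L$, these are the two quantities that appear in [22].

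The main tool is a representation of the variance in terms of averaged gradients and Hessians (Proposition 3.1). It is obtained by repeatedly conditioning two independent copies on their sum. Rotating two copies is a known way to prove that Gaussians are extremal [6, 10, 14], and we borrow that idea. To our knowledge, the representation and its consequences for Gibbs samplers are new. All our bounds concern the spectral gap. We do not obtain entropy contraction as in [2].

We write $\mathcal N=\{1,\dots,N\}$, $V=\operatorname{Null}(A)$ and $r=n-m$. The columns of $A$ in group $j$ form the matrix $A_j$. For $d\in\mathbb R^n$ and $J\subseteq\mathcal N$, let $\operatorname{supp}(d)=\{j\mid d_j\ne0\}$ and $V_J=\{d\in V\mid\operatorname{supp}(d)\subseteq J\}$. Gradients of functions on $X$ are vectors in $V$, and Hessians are symmetric operators on $V$. The symbol $\preceq$ denotes the semidefinite order. Vector norms are Euclidean.

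## 2 (Block) Coordinate Gibbs Sampler

This section defines the sampler, its spectral gap, and the corresponding rate for quadratic minimization. A *rule* is a probability distribution $(w_J)$ on the subsets of $\mathcal N$. Let $\pi$ be a probability measure on $X$ with a density.

> **Gibbs sampler:** Draw $x^0$ from a law that is absolutely continuous with respect to $\pi$. Given $x^k$:
>
> 1. Draw $J$ with probability $w_J$, independently of the past.
> 2. Draw $x^{k+1}$ from $\pi$ conditioned on the affine set $x^k+V_J$.

Let $T_J\varphi=\mathbb E_\pi[\varphi\mid x_j,\ j\notin J]$. This is the orthogonal projection in $L^2(\pi)$ onto the functions that are constant along $V_J$. Put

$$\mathcal E_J(\varphi)=\int(\varphi-T_J\varphi)^2\,d\pi=\mathbb E_\pi\operatorname{Var}_\pi(\varphi\mid x_j,\ j\notin J).$$

The *spectral gap* $\gamma(\pi)$ is the largest $\gamma$ such that

$$\gamma\operatorname{Var}_\pi\varphi\le\sum_Jw_J\,\mathcal E_J(\varphi)\qquad\forall\varphi\in L^2(\pi). \tag{5}$$

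The transition operator $\sum_Jw_JT_J$ is self-adjoint and positive semidefinite. Hence the law $\nu_k$ of $x^k$ satisfies

$$\chi^2(\nu_k\,\|\,\pi)\le(1-\gamma(\pi))^{2k}\,\chi^2(\nu_0\,\|\,\pi).$$

Both sides of (5) are continuous on $L^2(\pi)$, so it suffices to check (5) on a dense set.

The first lemma will let us pass from smooth to nonsmooth potentials.

**Lemma 2.1** *Suppose that $F_k\to F$ pointwise on $X$, that the functions $e^{-F_k}$ are dominated by one integrable function, and that $\int e^{-F}>0$. Then $\gamma(\pi_F)\ge\limsup_k\gamma(\pi_{F_k})$.*

**Proof.** By dominated convergence, $\pi_{F_k}\to\pi_F$ in total variation. Let $\varphi$ be bounded and Borel. Let $\psi_J$ be a bounded Borel function of $(x_j)_{j\notin J}$ that represents $T_J\varphi$ under $\pi_F$. Conditional expectation under $\pi_{F_k}$ minimizes the mean square error, so

$$\gamma(\pi_{F_k})\operatorname{Var}_{\pi_{F_k}}\varphi\le\sum_Jw_J\int(\varphi-\psi_J)^2\,d\pi_{F_k}.$$

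Now let $k\to\infty$. ∎

For $g\in V$ and a positive definite operator $H$ on $V$, define the predicted descent, as in [22], by

$$q_H(g;J)=\min_{d\in V_J}\Big\{g^Td+\tfrac12d^THd\Big\}.$$

In particular, $q_H(g;\mathcal N)=-\frac12g^TH^{-1}g$. Let $\upsilon(H)$ be the largest $\upsilon$ such that

$$\sum_Jw_J\,q_H(g;J)\le\upsilon\,q_H(g;\mathcal N)\qquad\forall g\in V. \tag{6}$$

This is the Gauss–Southwell-$q$ condition in expectation. For a quadratic objective with Hessian $H$, exact minimization over a random block multiplies the expected optimality gap by $1-\upsilon(H)$ in the worst case; compare [11].

**Lemma 2.2** *The function $\upsilon$ is continuous on the positive definite operators. If $F$ is quadratic with Hessian $H\succ0$, then $\gamma(\pi_F)\le\upsilon(H)$.*

**Proof.** The quantity $q_H$ is nondecreasing in $H$, and $q_{cH}=q_H/c$ for $c>0$. Thus $c^{-1}H\preceq H'\preceq cH$ implies $\upsilon(H')\ge\upsilon(H)/c^2$, and likewise with $H$ and $H'$ exchanged. This gives continuity.

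For quadratic $F$, the conditional law on a translate of $V_J$ is Gaussian, and its precision is the restriction of the quadratic form $H$ to $V_J$. Hence $\varphi(x)=g^Tx$ has $\mathcal E_J(\varphi)=-2q_H(g;J)$ and $\operatorname{Var}\varphi=-2q_H(g;\mathcal N)$. So (5) implies (6) with $\upsilon=\gamma(\pi_F)$. ∎

## 3 Properties of the variance

Here we express the variance under a smooth log-concave measure as a limit of averages of Gaussian variances. This is the basis of the rate analysis in Section 4.

We identify $X$ and $V$ with $\mathbb R^r$ by choosing an origin and an orthonormal basis. Throughout this section, $F$ is $C^2$ with Lipschitz continuous Hessian, and

$$\alpha I\preceq\nabla^2F(x)\preceq\beta I\qquad\forall x\in X, \tag{7}$$

for some $0<\alpha\le\beta$. Let $\mathcal T$ be the linear space of functions whose gradient is bounded and Lipschitz continuous. For $s\in\mathbb R^r$ and $\varphi\in\mathcal T$, define

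$$F^s(y)=F\Big(s+\frac y{\sqrt2}\Big)+F\Big(s-\frac y{\sqrt2}\Big),\qquad
\varphi^s(y)=\frac1{\sqrt2}\Big[\varphi\Big(s+\frac y{\sqrt2}\Big)-\varphi\Big(s-\frac y{\sqrt2}\Big)\Big].$$

Then $F^s$ is even and $\varphi^s$ is odd. Their Hessian and gradient are averages over the same two points:

$$\nabla^2F^s(y)=\frac12\sum_\pm\nabla^2F\Big(s\pm\frac y{\sqrt2}\Big),\qquad
\nabla\varphi^s(y)=\frac12\sum_\pm\nabla\varphi\Big(s\pm\frac y{\sqrt2}\Big). \tag{8}$$

In particular, $F^s$ satisfies the same hypotheses as $F$, and $\varphi^s\in\mathcal T$.

**Lemma 3.1** *Let $s$ be the midpoint of two independent samples from $\pi_F$. For every $\varphi\in\mathcal T$,*

$$\operatorname{Var}_{\pi_F}\varphi=\mathbb E_s\operatorname{Var}_{\pi_{F^s}}\varphi^s .$$

**Proof.** Let $x,x'$ be the two samples, and put $y=(x-x')/\sqrt2$. Then $x=s+y/\sqrt2$ and $x'=s-y/\sqrt2$. The joint density of $(s,y)$ is therefore proportional to $e^{-F^s(y)}$, so the conditional law of $y$ given $s$ is $\pi_{F^s}$. This law is symmetric and $\varphi^s$ is odd, so $\varphi^s$ has conditional mean zero. Thus

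$$\operatorname{Var}_{\pi_F}\varphi=\tfrac12\mathbb E\big(\varphi(x)-\varphi(x')\big)^2=\mathbb E\big[\varphi^s(y)^2\big]=\mathbb E_s\operatorname{Var}_{\pi_{F^s}}\varphi^s.\qquad∎$$

By (8), this operation divides the Lipschitz bounds for the Hessian and the gradient by $\sqrt2$. Repeating it makes the potential nearly quadratic and the test function nearly linear, while the expected variance stays the same.

**Proposition 3.1** *For each $k\ge1$ there are random points $z_1,\dots,z_{2^k}\in\mathbb R^r$, whose joint law depends only on $F$ and $k$, with the following property. Put*

$$H_k=2^{-k}\sum_i\nabla^2F(z_i),\qquad g_k(\varphi)=2^{-k}\sum_i\nabla\varphi(z_i).$$

*Then, for every $\varphi\in\mathcal T$,*

$$\operatorname{Var}_{\pi_F}\varphi=\lim_{k\to\infty}\mathbb E\big[g_k(\varphi)^TH_k^{-1}g_k(\varphi)\big]. \tag{9}$$

**Proof.** Set $F_0=F$ and $\varphi_0=\varphi$. Given $s_0,\dots,s_{k-1}$, let $s_k$ be the midpoint of two conditionally independent samples from $\pi_{F_k}$, and set

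$$F_{k+1}=(F_k)^{s_k},\qquad\varphi_{k+1}=(\varphi_k)^{s_k}.$$

The law of the sequence $(s_k)$ does not depend on $\varphi$. Applying Lemma 3.1 conditionally $k$ times gives

$$\operatorname{Var}_{\pi_F}\varphi=\mathbb E\operatorname{Var}_{\pi_{F_k}}\varphi_k. \tag{10}$$

There are $2^k$ points $z_i$, determined by $s_0,\dots,s_{k-1}$, and signs $\sigma_i\in\{-1,1\}$ such that

$$\nabla^2F_k(y)=2^{-k}\sum_i\nabla^2F(z_i+\sigma_i2^{-k/2}y),\qquad
\nabla\varphi_k(y)=2^{-k}\sum_i\nabla\varphi(z_i+\sigma_i2^{-k/2}y). \tag{11}$$

For $k=0$, take the single pair $(z_1,\sigma_1)=(0,1)$. By (8), the step from $k$ to $k+1$ replaces each pair $(z_i,\sigma_i)$ by the two pairs $(z_i+\sigma_i2^{-k/2}s_k,\ \pm\sigma_i)$. With these points, $H_k=\nabla^2F_k(0)$ and $g_k:=g_k(\varphi)=\nabla\varphi_k(0)$.

Fix $k\ge1$. Since $F_k$ is even and $\varphi_k$ is odd, we have $\nabla F_k(0)=0$ and $\varphi_k(0)=0$. Write

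$$U(y)=F_k(y)-F_k(0),\qquad U_0(y)=\tfrac12y^TH_ky.$$

Let $B$ bound $\|\nabla\varphi\|$ and the Lipschitz constants of $\nabla\varphi$ and $\nabla^2F$. By (11) and Taylor's formula,

$$|U(y)-U_0(y)|\le B2^{-k/2}\|y\|^3,\qquad|\varphi_k(y)-g_k^Ty|\le B2^{-k/2}\|y\|^2.$$

Also, $|\varphi_k(y)|$ and $|g_k^Ty|$ are at most $B\|y\|$, while $U(y)$ and $U_0(y)$ lie between $\alpha\|y\|^2/2$ and $\beta\|y\|^2/2$. It follows that

$$|e^{-U}-e^{-U_0}|\le B2^{-k/2}\|y\|^3e^{-\alpha\|y\|^2/2},$$

$$\big|\varphi_k^2e^{-U}-(g_k^Ty)^2e^{-U_0}\big|\le2^{-k/2}\big(2B^2\|y\|^3+B^3\|y\|^5\big)e^{-\alpha\|y\|^2/2}.$$

Now compare the two ratios

$$\operatorname{Var}_{\pi_{F_k}}\varphi_k=\frac{\int\varphi_k^2e^{-U}\,dy}{\int e^{-U}\,dy},\qquad
g_k^TH_k^{-1}g_k=\frac{\int(g_k^Ty)^2e^{-U_0}\,dy}{\int e^{-U_0}\,dy}.$$

Both denominators are at least $\int e^{-\beta\|y\|^2/2}dy$, and both numerators are at most $B^2\int\|y\|^2e^{-\alpha\|y\|^2/2}dy$. The ratios therefore differ by at most $c\,2^{-k/2}$, where $c$ depends only on $\alpha,\beta,B$ and $r$. This bound holds for every value of $s_0,\dots,s_{k-1}$. Taking expectations and using (10) proves (9). ∎

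Formula (9) resembles the Brascamp–Lieb inequality [4], which bounds the variance by $\mathbb E[\nabla\varphi^T(\nabla^2F)^{-1}\nabla\varphi]$. Like the Helffer–Sjöstrand representation [12], however, it is an identity. We need this because we will use it to bound variances from both sides.

## 4 Convergence rate analysis

We can now transfer rates from quadratic minimization to sampling. The theorem below does not use the structure (2). Its proof applies to any finite family of subspaces in place of the $V_J$.

**Theorem 4.1** *Let $F$ be $C^2$ on $X$ and satisfy (7) for some $0<\alpha\le\beta$. Then, for every rule,*

$$\gamma(\pi_F)\ge\inf\big\{\upsilon(H)\ \big|\ H\in\operatorname{conv}\{\nabla^2F(x)\mid x\in X\}\big\}. \tag{12}$$

*Consequently, let $\mathcal H$ be a nonempty compact convex set of positive definite operators. The minimum of $\gamma(\pi_F)$ over all $C^2$ functions $F$ with Hessians in $\mathcal H$ equals $\min_{H\in\mathcal H}\upsilon(H)$, and it is attained by a quadratic $F$.*

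**Proof.** Let $\upsilon_*$ be the right-hand side of (12). Suppose first that $\nabla^2F$ is Lipschitz continuous. Fix $\varphi\in\mathcal T$ and a block $J$.

Let $\psi\in\mathcal T$ be constant along $V_J$. Every gradient of $\psi$ is orthogonal to $V_J$, and hence so is the average $g_k(\psi)$. Therefore

$$q_{H_k}(g_k(\varphi);J)=q_{H_k}(g_k(\varphi-\psi);J)\ge q_{H_k}(g_k(\varphi-\psi);\mathcal N).$$

Multiply by $-2$, take expectations, and apply (9) to $\varphi-\psi$. This gives

$$\limsup_k\mathbb E\big[-2q_{H_k}(g_k(\varphi);J)\big]\le\operatorname{Var}(\varphi-\psi).$$

The admissible $\psi$ include all smooth compactly supported functions of the orthogonal projection of $x$ onto $V_J^\perp$. These are dense in the range of $T_J$. Letting $\psi\to T_J\varphi$ in $L^2(\pi_F)$, we obtain

$$\limsup_k\mathbb E\big[-2q_{H_k}(g_k(\varphi);J)\big]\le\mathcal E_J(\varphi). \tag{13}$$

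Each $H_k$ is an average of Hessians of $F$, so $\upsilon(H_k)\ge\upsilon_*$. Using (13), (6) and (9), in that order,

$$\begin{aligned}
\sum_Jw_J\mathcal E_J(\varphi)&\ge\limsup_k\mathbb E\Big[-2\sum_Jw_J\,q_{H_k}(g_k(\varphi);J)\Big]\\
&\ge\upsilon_*\lim_k\mathbb E\big[-2q_{H_k}(g_k(\varphi);\mathcal N)\big]\\
&=\upsilon_*\operatorname{Var}\varphi .
\end{aligned}$$

Since $\mathcal T$ is dense in $L^2(\pi_F)$, this proves (12) when the Hessian is Lipschitz continuous.

In general, let $F_\varepsilon(x)=\mathbb EF(x+\varepsilon u)$, where $u$ has a smooth, even, compactly supported density on $V$. Since $\nabla^2F$ is bounded, $\nabla^2F_\varepsilon$ is Lipschitz continuous. Its values lie in the closed convex hull of the Hessians of $F$, on which $\upsilon\ge\upsilon_*$ by Lemma 2.2. Hence $\gamma(\pi_{F_\varepsilon})\ge\upsilon_*$. Moreover, $F_\varepsilon\ge F$ by Jensen's inequality, and $F_\varepsilon\to F$ pointwise as $\varepsilon\to0$. Lemma 2.1 gives (12).

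The last assertion follows from (12) and Lemma 2.2. ∎

The constants $\alpha$ and $\beta$ do not appear in (12), so nonsmooth terms can be treated by approximation. For the smooth part of (1) we use the following condition, which involves only directions in $\operatorname{Null}(A)$.

**Assumption 1** *There are constants $0<\mu\le L$ such that, for all $x\in X$,*

$$\begin{aligned}
f(x+d)-f(x)-\nabla f(x)^Td&\ge\tfrac\mu2\|d\|^2&&\forall d\in V,\\
f(x+d)-f(x)-\nabla f(x)^Td&\le\tfrac L2\|d\|^2&&\forall d\in V_J\text{ with }w_J>0.
\end{aligned}$$

**Lemma 4.1** *Suppose that Assumption 1 holds and that the subspaces $V_J$ with $w_J>0$ span $V$. Then there are smooth functions $f_\varepsilon\ge f$, converging pointwise to $f$ as $\varepsilon\to0$, with bounded Hessians. Each Hessian $M=\nabla^2f_\varepsilon(x)$ satisfies*

$$M\succeq\mu I,\qquad d^TMd\le L\|d\|^2\quad\forall d\in V_J\text{ with }w_J>0. \tag{14}$$

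**Proof.** Mollify $f$ as in the preceding proof. Averaging translates preserves both inequalities in Assumption 1, which gives (14). Choose a basis $u_1,\dots,u_r$ of $V$ from the spanning subspaces. For $d=\sum_ic_iu_i$, the triangle inequality for the norm defined by $M$ gives

$$(d^TMd)^{1/2}\le\sqrt L\sum_i|c_i|\,\|u_i\|.$$

Thus the Hessians are bounded. ∎

## 5 Index subset selection when $P$ is block-separable

In this section we bound $\upsilon(H)$ by a conformal realization and deduce the worst-case gap for (1).

We extend the notions of [20] from coordinates to groups. A vector $d'$ is *conformal* to $d$ if $d'_j=\theta_jd_j$ for scalars $\theta_j\ge0$. A nonzero $d\in V$ is *elementary* if every $d'\in V$ conformal to $d$ is a multiple of $d$. A *circuit* is the support of an elementary vector. When every $n_j=1$, these are the usual elementary vectors and circuits of $A$. As in (3), we set

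$$p=\min_{C\text{ a circuit}}\ \sum_{J\supseteq C}w_J.$$

**Lemma 5.1**

(a) *If $d$ is elementary with support $C$, then the only solutions $\theta\in\mathbb R^C$ of $\sum_{j\in C}\theta_jA_jd_j=0$ are the constant vectors. In particular, $|C|\le m+1$.*

(b) *Every nonzero $d\in V$ is a finite sum of elementary vectors conformal to $d$.*

**Proof.** (a) If $\theta$ is a solution, then $((1+\varepsilon\theta_j)d_j)_j$ lies in $V$ and is conformal to $d$ for small $\varepsilon>0$. Hence $\theta$ is constant. The system has $m$ equations and a one-dimensional solution space, so $|C|\le m+1$.

(b) The cone

$$\Theta=\Big\{\theta\in\mathbb R_+^{\operatorname{supp}(d)}\ \Big|\ \sum_j\theta_jA_jd_j=0\Big\}$$

is pointed and polyhedral, and it contains the all-ones vector. Write that vector as a sum of nonzero vectors $\theta^t$ on extreme rays of $\Theta$, and put $d^t_j=\theta^t_jd_j$. If $\theta\in\Theta$ vanishes wherever $\theta^t$ does, then $\theta^t-\varepsilon\theta\in\Theta$ for small $\varepsilon>0$. By extremality, $\theta$ is a multiple of $\theta^t$. Thus each $d^t$ is elementary. ∎

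For $\kappa\ge1$, let $\mathcal K_\kappa$ be the set of positive definite operators $H$ on $V$ for which there is a matrix $W=\operatorname{diag}(W_1,\dots,W_N)\succeq0$, with $W_j\in\mathbb R^{n_j\times n_j}$, such that

$$d^TWd\le\kappa\,d^THd\quad\forall d\in V,\qquad d^THd\le d^TWd\quad\forall d\in V_J\text{ with }w_J>0. \tag{15}$$

These inequalities are linear in $(H,W)$, so $\mathcal K_\kappa$ is convex. The next proposition adapts the argument of [22, Proposition 6.1] and [18] to arbitrary rules and to groups.

**Proposition 5.1** *If $H\in\mathcal K_\kappa$, then $\upsilon(H)\ge p/\kappa$.*

**Proof.** We may assume that $p>0$. Fix a nonzero $g\in V$ and put $d=-H^{-1}g$. By Lemma 5.1(b), $d=\sum_td^t$, where each $d^t$ is elementary and conformal to $d$. Let $C_t=\operatorname{supp}(d^t)$ and $p_t=\sum_{J\supseteq C_t}w_J$, so that $p_t\ge p$. Define

$$u^J=\sum_{t:\,C_t\subseteq J}\frac p{p_t}\,d^t\in V_J .$$

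Then $\sum_Jw_Ju^J=pd$. By conformality, $u^J_j=\theta_jd_j$ with $0\le\theta_j\le1$. Hence, whenever $w_J>0$,

$$(u^J)^THu^J\le\sum_j\theta_j^2\,d_j^TW_jd_j\le\sum_j\theta_j\,d_j^TW_jd_j=(u^J)^TWd .$$

Averaging over $J$ and using (15) gives

$$\sum_Jw_J(u^J)^THu^J\le p\,d^TWd\le p\kappa\,d^THd.$$

We now use $u^J/\kappa$ as a trial direction in the definition of $q_H(g;J)$:

$$\sum_Jw_J\,q_H(g;J)\le\frac p\kappa\,g^Td+\frac p{2\kappa}\,d^THd=\frac p\kappa\,q_H(g;\mathcal N).\qquad∎$$

**Theorem 5.1** *For every matrix $A$ and every rule, the following hold.*

(a) *If $F$ is $C^2$, satisfies (7), and has $\nabla^2F(x)\in\mathcal K_\kappa$ for all $x\in X$, then $\gamma(\pi_F)\ge p/\kappa$.*

(b) *If $F=f+P$ is as in (1)–(2) and $f$ satisfies Assumption 1, then $\gamma(\pi_F)\ge p\mu/L$.*

(c) *If $F=f+P$ is as in (1)–(2) and $f$ is affine, then $\gamma(\pi_F)\ge p$.*

**Proof.** (a) Since $\mathcal K_\kappa$ is convex, this follows from Theorem 4.1 and Proposition 5.1.

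(b) We may assume that $p>0$. Every elementary vector then lies in some $V_J$ with $w_J>0$, so these subspaces span $V$ by Lemma 5.1(b). Let $f_\varepsilon$ be given by Lemma 4.1.

For $k\ge1$, consider the Moreau envelopes

$$P_j^k(x_j)=\min_y\Big\{P_j(y)+\frac k2\|y-x_j\|^2\Big\},\qquad P^k(x)=\sum_jP_j^k(x_j).$$

Each $P_j^k$ is finite and convex, has $k$-Lipschitz gradient, and increases pointwise to $P_j$ as $k\to\infty$; see [21, Theorems 1.25 and 2.26]. Mollify each $P_j^k$ on $\mathbb R^{n_j}$ with an even kernel of width $\varepsilon$, and call the sum $P^k_\varepsilon$. Its Hessian $D$ at any point of $\mathbb R^n$ is block-diagonal, with $0\preceq D\preceq kI$.

The function $f_\varepsilon+P_\varepsilon^k$ on $X$ therefore satisfies (7). Its Hessian $H$ at any point has the form

$$d^THd=d^TMd+d^TDd\qquad(d\in V),$$

with $M$ as in (14). Thus (15) holds with $W=LI+D$ and $\kappa=L/\mu$. By (a), the gap for this potential is at least $p\mu/L$.

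All of the potentials $f_\varepsilon+P^k_\varepsilon$ and $f+P^k$ are bounded below by $f+P^1$. That function is strongly convex, so $e^{-f-P^1}$ is integrable on $X$. Applying Lemma 2.1 first as $\varepsilon\to0$ and then as $k\to\infty$ proves (b).

(c) For $\delta>0$, the function $f+\frac\delta2\|\cdot\|^2$ satisfies Assumption 1 with $\mu=L=\delta$. Apply (b), and let $\delta\to0$ in Lemma 2.1 with dominating function $e^{-F}$. ∎

Part (a) is informative even when $m=0$ and one group is chosen uniformly. Taking $W(x)$ to be the block-diagonal part of $\nabla^2F(x)$ gives, under (7),

$$\gamma(\pi_F)\ge\frac1N\inf_x\lambda_{\min}\big(W(x)^{-1/2}\,\nabla^2F(x)\,W(x)^{-1/2}\big).$$

The right-hand side is at least the gap bound $\mu/(LN)$ that follows from [2]. It compares curvatures only at the same point, whereas $\mu$ and $L$ are global extremes. For Gaussians with $N=n$ and a unit diagonal in $H$, we have $\upsilon(H)=\lambda_{\min}(H)/n$. Hence the factor $\mu/L$ in (b) cannot be improved in general.

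Both hypotheses on $P$ are needed in (c).

- Without separability, take $m=0$, $n=2$, and the uniform distribution on a thin rectangle along the diagonal. Single-coordinate updates have $p=1/2$, but the gap tends to zero with the width.
- Without convexity, take the constraint $x_1+x_2+x_3=0$. Confine $x_1,x_2$ to small neighborhoods of $\{0,1\}$, and $x_3$ to a small neighborhood of $\{0,-2\}$. No pair update moves between the components near $(0,0,0)$ and $(1,1,-2)$, so the gap is zero.

We next show that (c) is exact.

**Theorem 5.2** *Let $f\equiv0$. For every $A$, $b$ and rule, the infimum of $\gamma(\pi_F)$ over all $P$ as in (1)–(2) equals $p$. The infimum is approached by indicator functions of products of compact convex sets, which are boxes in the separable case.*

**Proof.** By Theorem 5.1(c), only the upper bound remains. After a translation, we may assume that $b=0$. Let $C$ be a circuit attaining the minimum in (3), and let $d$ be an elementary vector with support $C$ and $\|d\|=1$. For $\eta>0$, let $P_j$ be the indicator function of

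$$\{\theta d_j+u\mid|\theta|\le1,\ \|u\|\le\eta\}.$$

Then $\pi_F$ is uniform on a symmetric convex body $K\subset V$ that contains $d$. Below, the constants in $O(\cdot)$ depend only on $A$ and $d$.

Let $x\in K$, with $x_j=\theta_jd_j+u_j$. Since $Ax=0$, we have $\sum_{j\in C}\theta_jA_jd_j=O(\eta)$. By Lemma 5.1(a), $(\theta_j)_{j\in C}$ is within $O(\eta)$ of a constant vector. Hence

$$x=td+O(\eta)\quad\text{for some }|t|\le1. \tag{16}$$

Take $\varphi(x)=d^Tx$, which has mean zero. The set $\frac34d+\frac14K$ is contained in $K$ and has probability $4^{-r}$. By (16), $\varphi\ge1/4$ on this set when $\eta$ is small. Thus $\operatorname{Var}\varphi\ge4^{-r-2}$.

If $J\not\supseteq C$, choose $j\in C\setminus J$. By (16), $\varphi(x)=d_j^Tx_j/\|d_j\|^2+O(\eta)$ on $K$, so $\mathcal E_J(\varphi)=O(\eta^2)$. If $J\supseteq C$, we use $\mathcal E_J(\varphi)\le\operatorname{Var}\varphi$. Substituting in (5) gives $\gamma(\pi_F)\le p+O(\eta^2)$. ∎

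**Corollary 5.1** *Let $m+1\le\ell\le N$. Choosing uniformly among the blocks of $\ell$ groups gives*

$$p\ge\binom\ell{m+1}\Big/\binom N{m+1}. \tag{17}$$

*Suppose also that $N=n$ and that every $m\times m$ submatrix of $A$ is nonsingular. Then, for $f\equiv0$, no rule with blocks of size at most $\ell$ guarantees a gap larger than the right-hand side of (17) for all $P$.*

**Proof.** A circuit of size $c\le m+1$ is covered with probability $\binom\ell c/\binom Nc$, which is nonincreasing in $c$. This gives (17).

Under the additional hypothesis, the circuits are exactly the sets of size $m+1$. Each block contains at most $\binom\ell{m+1}$ of them. Averaging over the circuits shows that $p$ is at most the right-hand side of (17). Now apply Theorem 5.2. ∎

For example, take independent real log-concave variables, not necessarily identically distributed, and condition them on one linear equation. Resampling a uniformly chosen pair has gap at least $2/(n(n-1))$.

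## 6 Index subset selection when $P\equiv0$

The dependence on $\binom n{m+1}$ in Corollary 5.1 arises because $P$ can make any one circuit the bottleneck. When $P\equiv0$, a rule adapted to $A$ achieves a rate of order $1/n$ for every $m$.

Let $N=n$ and $m<\ell\le n$, and let $A_J$ be the matrix of columns indexed by $J$. *Volume sampling* [3, 7] is the rule

$$w_J=\frac{\det(A_JA_J^T)}{\binom{n-m}{\ell-m}\det(AA^T)},\qquad|J|=\ell. \tag{18}$$

These weights sum to 1 by the Cauchy–Binet formula. Indeed, for any $B\in\mathbb R^{s\times n}$ with $s\le\ell$, that formula gives

$$\sum_{|J|=\ell}\det(B_JB_J^T)=\binom{n-s}{\ell-s}\det(BB^T). \tag{19}$$

**Theorem 6.1** *Suppose that $P\equiv0$, the rule is (18), and $f$ satisfies Assumption 1. Then*

$$\gamma(\pi_F)\ge\frac\mu L\cdot\frac{\ell-m}{n-m}.$$

*If every $m\times m$ submatrix of $A$ is nonsingular and $f(x)=\|x\|^2/2$, then no rule with blocks of size at most $\ell$ has a gap larger than $(\ell-m)/(n-m)$.*

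**Proof.** Let $\Pi_J$ be the orthogonal projection onto $V_J$. Fix $g\in V$, and let $B$ be the matrix $A$ with the row $g^T$ appended. The norm $\|\Pi_Jg\|$ is the distance from $g_J$ to the row space of $A_J$. Therefore

$$\det(B_JB_J^T)=\det(A_JA_J^T)\,\|\Pi_Jg\|^2,\qquad\det(BB^T)=\det(AA^T)\,\|g\|^2.$$

By (19) with $s=m+1$,

$$\sum_Jw_J\|\Pi_Jg\|^2=\frac{\ell-m}{n-m}\,\|g\|^2. \tag{20}$$

In particular, the subspaces $V_J$ with $w_J>0$ span $V$.

If $M$ satisfies (14), then

$$q_M(g;J)\le-\frac{\|\Pi_Jg\|^2}{2L}\quad\text{when }w_J>0,\qquad q_M(g;\mathcal N)\ge-\frac{\|g\|^2}{2\mu}.$$

Together with (20), this gives $\upsilon(M)\ge(\mu/L)(\ell-m)/(n-m)$. The operators satisfying (14) form a convex set. Hence Theorem 4.1 gives the stated bound for each $f_\varepsilon$ in Lemma 4.1, and Lemma 2.1 gives it for $f$.

Under the hypothesis of the last assertion, $|J|\le\ell$ implies $\dim V_J\le\ell-m$. So the operator $\sum_Jw_J\Pi_J$ on $V$ has trace at most $\ell-m$. Its smallest eigenvalue is $\upsilon(I)$, which is therefore at most $(\ell-m)/(n-m)$. Lemma 2.2 completes the proof. ∎

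With $\ell=m+1$, each iteration is a draw from a one-dimensional log-concave density, and the inverse gap is at most $(n-m)L/\mu$.

## 7 Variance inequalities under linear constraints

Theorem 5.1(c) can also be read as a statement about independent log-concave vectors conditioned on $Ax=b$. For $m=0$, the two inequalities below are the fractional-cover form of the Efron–Stein inequality and the variance drop lemma; see [15]. They remain valid after conditioning, with circuits in place of single coordinates.

**Theorem 7.1** *Let $F=f+P$ be as in (1)–(2), with $f$ affine.*

(a) *Suppose that numbers $c_J\ge0$ satisfy $\sum_{J\supseteq C}c_J\ge1$ for every circuit $C$. Then*

$$\operatorname{Var}\varphi\le\sum_Jc_J\,\mathcal E_J(\varphi)\qquad\forall\varphi\in L^2(\pi_F).$$

*In particular, (4) holds.*

(b) *For $i=1,\dots,s$, let $\varphi_i\in L^2(\pi_F)$ depend only on $(x_j)_{j\in I_i}$. If every circuit meets at most $\Delta$ of the sets $I_1,\dots,I_s$, then*

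$$\operatorname{Var}\Big(\sum_i\varphi_i\Big)\le\Delta\sum_i\operatorname{Var}\varphi_i.$$

*In particular,*

$$\operatorname{Var}\Big(\sum_{j=1}^N\varphi_j(x_j)\Big)\le(m+1)\sum_{j=1}^N\operatorname{Var}\varphi_j(x_j). \tag{21}$$

**Proof.** (a) Apply Theorem 5.1(c) to the rule $w_J=c_J/\sum_{J'}c_{J'}$.

(b) We may assume that $\Delta\le s$. Put $J_i=\mathcal N\setminus I_i$ and $\varphi=\sum_i\varphi_i$. Each circuit lies in at least $s-\Delta$ of the sets $J_i$. By (a),

$$\sum_i\mathcal E_{J_i}(\varphi)\ge(s-\Delta)\operatorname{Var}\varphi.$$

Since $\operatorname{Var}\varphi=\mathcal E_{J_i}(\varphi)+\operatorname{Var}(T_{J_i}\varphi)$, this says that $\sum_i\operatorname{Var}(T_{J_i}\varphi)\le\Delta\operatorname{Var}\varphi$. Using $T_{J_i}\varphi_i=\varphi_i$ and the Cauchy–Schwarz inequality,

$$\operatorname{Var}\varphi=\sum_i\operatorname{Cov}(T_{J_i}\varphi,\varphi_i)\le(\Delta\operatorname{Var}\varphi)^{1/2}\Big(\sum_i\operatorname{Var}\varphi_i\Big)^{1/2}.$$

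This proves the first inequality in (b). Inequality (21) follows by Lemma 5.1(a). ∎

The constant in (21) is attained when the $m$ equations force $m+1$ variables to be equal.

## 8 Conclusions and Extensions

For smooth strongly convex potentials, we have reduced lower bounds on the spectral gap of a block Gibbs sampler to the expected Gauss–Southwell-$q$ condition for quadratics. Combined with conformal realization, this determines the worst-case gap for every linear constraint system and every fixed rule, when the potential is block-separable and convex. We close with some questions that these arguments leave open.

Does (4) hold with entropy in place of variance? That would improve the dependence of mixing bounds on the initial law. Lemma 3.1 relies on the quadratic nature of the variance. The analogous splitting of relative entropy leaves a term involving the law of the midpoint, whose potential need not be separable.

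For minimization with separable $P$, the Gauss–Southwell-$q$ rule uses the current iterate to reach the fraction $1/(n-m)$. Is there a reversible sampler that chooses $m+1$ coordinates according to the current state and has a comparable gap for all $P$? Corollary 5.1 shows that, for generic $A$ with $m\ge1$ fixed and $n$ large, a rule independent of both the state and $P$ cannot do so.

Finally, we have assumed exact conditional draws. It would be useful to have equally sharp bounds when each draw is replaced by a single Metropolis or Langevin step, in the way that coordinate gradient descent replaces exact block minimization.
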